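\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\KL}{\mathrm{KL}}

\title{Analysis of the Memory Required for the Online Decomposition of Sparse Random Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of a sparse random tensor can be decomposed after storing its samples, or online by a method such as stochastic alternating least squares (SALS) that stores only the factors. We prove that for order $p\ge3$ the saving in memory has a price that no algorithm avoids. Consider a rank-one mean of side $n$, observed through random entries whose signs have bias $\eps$. Storing $O(n/\eps^2)$ samples suffices to recover it. For $\eps\ge n^{-1/2}$, every one-pass method that comes within a constant factor of this sample size needs $\Omega(n/\eps^2)$ bits. With nearly linear memory and an initial guess of small correlation $\rho\ge\max\{\eps,n^{-1/2}\}$, the optimal sample size is $n\eps^{-2}\rho^{-(2p-4)}$ up to logarithms, and single-sample SALS attains it. For side length two our argument gives the $\Omega(p^2/\eps^2)$ memory bound for learning parity with noise conjectured by Garg, Kothari, Liu, and Raz.
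\end{abstract}

\section{Introduction}
Co-occurrence counts in text and site patterns in aligned DNA sequences arrive as streams of very sparse tensors. The structure of interest lies in a CP decomposition of their mean \cite{ChiKolda,Maehara}. One can accumulate the samples and decompose their average, whose number of nonzeros grows with the data. Alternatively, one can update the factors as each sample arrives and then discard it, as in the stochastic alternating least squares (SALS) method of Maehara et al.\ \cite{Maehara} or the streaming power method \cite{WangAnandkumar}.

Cao, Das, Oeding, and van Wyk \cite{Cao} proved that the gradients along the SALS iterates tend to zero in mean square when the data are bounded. They also argued, from a cost model and experiments, that single-sample SALS uses data more efficiently than its batch variants. Two questions remain. How many samples does SALS need to find the true factors? Could another online method need fewer, perhaps as few as a method that stores everything?

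For dense Gaussian noise and no initial information, much is known. Online gradient descent from a random start needs about $n^{p-1}$ samples for a tensor of order $p$ and side $n$ \cite{BenArous}, and more memory can reduce this number \cite{Ding}. Dudeja and Hsu \cite{DudejaHsu} showed that the product of sample size, memory, and number of passes must be about $n^p$ for asymmetric tensors; see \cite{GHPS} for other planted structures. Their bound is false for sparse samples, which are cheap to store exactly. The methods that apply to sparse samples come from Raz's work on parity learning \cite{Raz16,Raz17,GRT,GKR}. The closest result to ours is due to Garg, Kothari, Liu, and Raz \cite{GKLR}. They showed that label bias $\eps$ multiplies the required memory by $1/\eps$, and they conjectured for parities that the right factor is $1/\eps^2$, which is the cost of storing the samples.

The main contributions of this paper concern a rank-one mean observed through entries of bias $\eps$. The lower bounds place no restriction on running time or on the form of the updates.
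\begin{itemize}
\item For fixed $p\ge3$ and $\eps\ge n^{-1/2}$, matching the sample size of the batch method within a constant factor requires its memory within a logarithmic factor (\cref{thm:batch}).
\item We prove a tradeoff between memory, sample size, and the quality of the initial guess (\cref{thm:tradeoff}). SALS with a constant stepsize attains it when memory is nearly linear and $\eps$ is at most the initial correlation (\cref{thm:sals,cor:optimal}).
\item At high order, a method needs either nearly the memory of the stored sample or exponentially many samples (\cref{thm:high}). This contains the conjecture of \cite{GKLR}.
\end{itemize}
The truncated likelihoods and high-moment potentials in our proofs are Raz's \cite{Raz17}. We add two devices: a potential indexed by future samples, which produces the factor $1/\eps^2$, and a proof that the posterior stays spread out while it carries little information.

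\Cref{sec:problem} describes the model. \Cref{sec:lower} proves the lower bounds, and \Cref{sec:sals} analyzes SALS. \Cref{sec:conclusion} states what remains open.

\section{Notation and Problem Description}\label{sec:problem}
Let $n\ge2$, $p\ge3$, $M=n^p$, and $\Theta=(\{\pm1\}^n)^p$. For $\theta\in\Theta$ and $y\in[n]^p$ put $\chi_y(\theta)=\prod_i\theta_i(y_i)$. These are the entries of the rank-one tensor $\T_\theta=\theta_1\circ\cdots\circ\theta_p$. We write $\av f$ for the average of $f$ over $\Theta$, call $\pi\ge0$ a \emph{density} if $\av\pi=1$, and set
\[
\hat f(y)=\av{f\chi_y},\qquad W(f)=\frac1M\sum_y\hat f(y)^2 .
\]
Norms are Euclidean or Frobenius, logarithms are natural, and $\ell=\log n$. Except in \cref{lem:small}, \cref{prop:main}, and \cref{thm:high}, the order $p$ is fixed, $n$ is large, $\eps\ge n^{-p}$, and constants $c,C>0$ depend only on $p$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$.

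Let $\theta$ be uniform on $\Theta$ and $0<\eps\le1/2$. A \emph{sample} is a pair $x=(y,b)\in[n]^p\times\{\pm1\}$ with law
\begin{equation}\label{eq:model}
P_\theta(y,b)=\frac{1+\eps b\chi_y(\theta)}{2M}.
\end{equation}
It defines the random tensor $\X=(Mb/\eps)\,e_{y_1}\circ\cdots\circ e_{y_p}$. This tensor is bounded, has one nonzero entry, and has mean $\T_\theta$. An \emph{initial guess of correlation} $\rho\in[0,1/2]$ is an element of $\Theta$ whose entries agree with those of $\theta$ independently with probability $(1+\rho)/2$. The case $\rho=0$ is a random start.

An \emph{online method} reads $N$ independent samples once, in batches of size $B\ge1$, and keeps $s$ bits from one batch to the next. It has free access to the initial guess and to random bits, and it may compute anything within a batch. From its final memory it returns a tensor $\hat\T$. It \emph{succeeds} if $\|\hat\T-\T_\theta\|\le\|\T_\theta\|/4$.

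\begin{lemma}\label{lem:small}
A fixed output succeeds for at most a fraction $e^{-np/6}$ of $\Theta$.
\end{lemma}
\begin{proof}
If it succeeds for $\theta$ and $\theta'$, then the overlaps $r_i=\theta_i\cdot\theta_i'/n$ satisfy $\prod_ir_i\ge7/8$. For fixed $\theta'$ and uniform $\theta$ they are independent, and
\[
\E|r_i|^n\le\E e^{n(|r_i|-1)}\le2(e^{-1}\cosh1)^n\le0.803^n .
\]
Markov's inequality gives the bound $(8/7)^n\,0.803^{np}\le e^{-np/6}$.
\end{proof}

Our benchmark is the \emph{batch method}, which stores the samples and maximizes $\sum_tb_t\chi_{y_t}(\theta')$ over $\theta'\in\Theta$ by exhaustive search. An unsuccessful $\T_{\theta'}$ differs from $\T_\theta$ in more than $M/64$ entries. By Hoeffding's inequality and a union bound, the batch method succeeds with probability $1-e^{-np}$ using
\begin{equation}\label{eq:batch}
N=O(np/\eps^2)\ \text{ samples and }\ s=O(np^2\ell/\eps^2)\ \text{ bits},
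\end{equation}
with absolute constants.

\begin{remark}[Count data]\label{rem:count}
Merging $b$ with $y_1$ turns \eqref{eq:model} into a $2n\times n\times\cdots\times n$ probability tensor of rank two, and each sample into a single count. Given an estimate of $P_\theta$ with $\ell_1$ error at most $\eps/64$, the nearest $P_{\theta'}$ yields a successful $\T_{\theta'}$. Our lower bounds therefore also apply to low-rank count tensors.
\end{remark}

\subsection{The Stochastic Alternating Least Squares Method}
For rank one, batch size one, stepsize $\alpha$, and regularization parameter $\lambda\ge0$, SALS \cite{Maehara,Cao} stores vectors $a_1,\dots,a_p\in\R^n$. For each sample it performs, for $i=1,\dots,p$ in turn,
\begin{equation}\label{eq:sals}
a_i\leftarrow(1-\alpha)a_i+\alpha\,\frac{Mb}{\eps}\,\frac{\prod_{j\ne i}a_j(y_j)}{\lambda+\prod_{j\ne i}\|a_j\|^2}\,e_{y_i}.
\end{equation}
All $p$ updates use the same sample and the most recent vectors. The output is $a_1\circ\cdots\circ a_p$.

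\section{Memory Analysis}\label{sec:lower}
We show that the memory of an online method rarely makes $\theta$ much more likely than it was a priori. Throughout, we condition on the random bits and on the initial guess $a$. Then $\theta$ has density $\pi_0=\prod_{i,j}(1+\rho a_i(j)\theta_i(j))$.

\subsection{Stopped Likelihoods}
Let $P$ be the true joint law, and let $Q$ be the law under which the samples are independent and uniform. The \emph{state} $\xi_t$ after $t$ samples is the memory if a batch has just ended. Otherwise it is the memory at the start of the batch together with the samples read since. We regard states at different times as distinct.

For the analysis we stop certain runs, by rules that may depend on $\theta$ and on the samples so far. Let $\A_t$ be the event that the run has not been stopped by time $t$. Define
\[
\Lambda_t=\prod_{t'\le t}(1+\eps b_{t'}\chi_{y_{t'}}),\qquad L_\xi=\pi_0\,\E_Q[\Lambda_t1_{\A_t}\mid\xi_t=\xi].
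\]
These are functions of $\theta$, and $P(\xi_t=\xi,\ \theta\in S,\ \A_t)=Q(\xi)\av{L_\xi1_S}$ for $S\subseteq\Theta$. Fix $D\ge20$ with
\begin{equation}\label{eq:D}
20np\rho^2\le D,\qquad 2B\eps^2\le D .
\end{equation}
We always use the following three rules.
\begin{itemize}
\item[(S1)] At time $0$, stop if $\pi_0(\theta)>e^{D/10}$.
\item[(S2)] Inside a batch, stop if the factors of $\Lambda_t(\theta)$ from the current batch have product greater than $e^D$.
\item[(S3)] At the end of a batch, stop if $L^-_{\xi_t}(\theta)>e^D$. Here $L^-$ is defined like $L$, using the runs that have survived up to this test.
\end{itemize}
Thus $L_\xi\le e^{2D}$ and $L^-_\xi\le2e^{2D}$ always, and $L_\xi\le e^D$ at the end of a batch. \Cref{lem:small} gives
\begin{equation}\label{eq:success}
P(\text{success})\le P(\text{stopped})+e^{D-np/6}.
\end{equation}
Under $P$, the quantity in (S1) has mean $(1+\rho^2)^{np}$, and the one in (S2) has mean at most $(1+\eps^2)^B$. By Markov's inequality, these two rules apply with probability at most $e^{-D/20}$ and $Ne^{-D/2}$, respectively.

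Since $\xi_t$ is a function of $(\xi_{t-1},x_t)$, and $x_t$ is independent of the past under $Q$,
\begin{equation}\label{eq:rec}
L_{\xi_t}\le\E_Q\big[L_{\xi_{t-1}}(1+\eps b_t\chi_{y_t})\mid\xi_t\big].
\end{equation}
This remains true if some of the tests at time $t$ are omitted on the left. We will combine it with the inequality
\begin{equation}\label{eq:cosh}
\tfrac12\big[(1+z)^k+(1-z)^k\big]\le\cosh(kz)\le1+k^2z^2\qquad(k\ge1,\ k|z|\le1).
\end{equation}

\subsection{Regularity of the Data}
Let $\mathcal D$ be the convex set of densities bounded by $e^{8D}$, and let $w=\max_{\pi\in\mathcal D}W(\pi)$. Taking $\pi=1+\chi_y$ shows that $w\ge1/M$. The following level-$p$ inequality is standard.

\begin{lemma}\label{lem:level}
For every $q\ge2$ we have $w\le(q-1)^pe^{16D/q}/M$.
\end{lemma}
\begin{proof}
Let $\pi\in\mathcal D$ and $f=\sum_y\hat\pi(y)\chi_y$. The hypercontractive inequality \cite{ODonnell} states that $\av{|f|^q}^{1/q}\le(q-1)^{p/2}\av{f^2}^{1/2}$ for polynomials of degree $p$ in independent signs. By H\"older's inequality, $\av{f^2}=\av{\pi f}\le e^{8D/q}\av{|f|^q}^{1/q}$. Finally, $\av{f^2}=MW(\pi)$.
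\end{proof}

Fix $\beta,\gamma>0$. Call a finite sequence $R$ of samples \emph{regular} if
\begin{equation}\label{eq:regular}
\sum_{(y,b)\in R}\big(\beta|\hat\pi(y)|-\gamma\big)_+\le D/10\qquad\text{for every }\pi\in\mathcal D .
\end{equation}
Subsequences of a regular sequence are regular. To show that the data are regular, we cover $\mathcal D$ by online predictors that make few mistakes, as in \cite{BenDavid}.

\begin{lemma}\label{lem:regular}
Suppose $A>0$ satisfies $A\log\frac{A}{4eNw}\ge65D\log(3N)$ and $80\beta^2(A+64D)\le\gamma D$. Then $(x_1,\dots,x_N)$ is regular with probability at least $1-2\cdot3^{-D}$.
\end{lemma}
\begin{proof}
Fix $\mu\in\{1,\frac12,\frac14,\dots\}$. A \emph{schedule} is a set of at most $64D/\mu^2$ times, each with a sign. There are at most $(3N)^{64D/\mu^2}$ schedules. A schedule defines densities $\pi_1=1,\pi_2,\dots$ in $\mathcal D$ as follows. At an unscheduled time, $\pi_{t+1}=\pi_t$. At a scheduled time, normalize $\pi_te^{\pm\mu\chi_{y_t}/2}$ and project the result onto $\mathcal D$ in relative entropy.

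Call $t$ a \emph{hit} if $|\hat\pi_t(y_t)|\ge\mu/2$. Since $\pi_t$ depends only on earlier locations, a hit has conditional probability at most $4w/\mu^2$. By Chernoff's bound, a given schedule has at least $A/\mu^2$ hits with probability at most $(4eNw/A)^{A/\mu^2}\le(3N)^{-65D/\mu^2}$. Hence, outside an event of probability $\sum_\mu(3N)^{-D/\mu^2}\le2\cdot3^{-D}$, every schedule for every $\mu$ has fewer than $A/\mu^2$ hits.

Given $\pi\in\mathcal D$, schedule $t$ whenever $|\hat\pi(y_t)|\ge\mu$ and $t$ is not a hit, with the sign of $\hat\pi(y_t)$. By Hoeffding's lemma, the reweighting lowers $\KL(\pi\|\pi_t)$ by at least $\mu^2/4-\mu^2/8$. Projection onto a convex set containing $\pi$ does not raise it \cite{Csiszar}. Its initial value is at most $8D$, so at most $64D/\mu^2$ times are scheduled. Therefore at most $(A+64D)/\mu^2$ samples have $|\hat\pi(y_t)|\ge\mu$. Grouping the samples by $|\hat\pi(y_t)|\in[\mu,2\mu)$ bounds the sum in \eqref{eq:regular} by
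\[
\sum_{\mu>\gamma/(2\beta)}\frac{2\beta(A+64D)}{\mu}\le\frac{8\beta^2(A+64D)}{\gamma}\le\frac D{10}.
\]
\end{proof}

\subsection{The Memory--Sample Tradeoff}
One sample can multiply a likelihood by $1+\eps$. This limits the argument of \cite{GKLR} to moments of order $1/\eps$. To reach order $1/\eps^2$, we view a sample as pure noise with probability $1-\eta$ and as having bias $\beta=\eps/\eta$ otherwise. When a sample has a large effect, we move its biased part into the test function, at a small discount. Regularity limits what all the moved samples can gain together.

\begin{proposition}\label{prop:main}
Suppose that $D\ge20$ satisfies \eqref{eq:D}, and that $k$, $\eta\in[\eps,1]$, and $A>0$ satisfy
\begin{gather}
\max\{2s/D+8,\ \log(4M)\}\le k\le e^D,\qquad 30N(4M)^{7\eta}k\eps^2w\le D,\label{eq:c1}\\
A\log\frac{A}{4eNw}\ge65D\log(3N),\qquad 80\eps^2k(A+64D)\le\eta^2D\log(4M).\label{eq:c2}
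\end{gather}
Then every online method with $s$ bits succeeds with probability at most $7Ne^{-D/20}+e^{D-np/6}$.
\end{proposition}
\begin{proof}
Put $\beta=\eps/\eta\le1$ and $\gamma=\log(4M)/k\le1$. Add the rule, applied before (S3), that the run stops if the samples so far are not regular. By \eqref{eq:c2} and \cref{lem:regular}, it applies with probability at most $2\cdot3^{-D}$. It remains to bound the probability of (S3).

Fix a state $\xi^*$ at the end of a batch, at time $t^*$. Let $g$ be the indicator of $\{L^-_{\xi^*}>e^D\}$, and let $\kappa=\av{L^-_{\xi^*}g}$. The run stops at $\xi^*$ by (S3) with probability $Q(\xi^*)\kappa$, and $\av g\le e^{-D}\kappa$.

\emph{The potential.} For a finite sequence $R$ of samples, let $xR$ denote $R$ with $x$ prepended. Define $L_{\xi,R}$ like $L_\xi$, but insert the indicator that $x_1\cdots x_tR$ is regular. Then $L_{\xi,\emptyset}=L_\xi$ and $L_{\xi,xR}\le L_{\xi,R}$. As in \eqref{eq:rec},
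\begin{equation}\label{eq:recR}
L_{\xi_t,R}\le\E_Q\big[L_{\xi_{t-1},x_tR}\,(1+\eps b_t\chi_{y_t})\mid\xi_t\big].
\end{equation}
With $\tau=e^{-D}$, set
\begin{gather*}
F_R=e^{-\gamma|R|}\prod_{(y,b)\in R}(1+\beta b\chi_y),\qquad g_R=g\min\{F_R,e^{D/10}\},\\
u(\xi,R)=e^{-\gamma|R|}\big(\tau+\av{L_{\xi,R}\,g_R}\big),\qquad V_t=\sum_R\E_Q\,u(\xi_t,R)^k .
\end{gather*}
At time $t^*$ we omit the test (S3) from these definitions. There are $2M$ possible samples, so $\sum_Re^{-\gamma k|R|}=2$. Hence
\begin{equation}\label{eq:ends}
V_0\le2\big(\tau+e^{D/5}\av g\big)^k,\qquad V_{t^*}\ge Q(\xi^*)\kappa^k .
\end{equation}
For $x=(y,b)$, let
\[
u^+(\xi,x,R)=e^{-\gamma|R|}\big(\tau+\av{L_{\xi,xR}(1+\eps b\chi_y)g_R}\big).
\]
By \eqref{eq:recR} and Jensen's inequality, $V_t\le\sum_R\E_Q\,u^+(\xi_{t-1},x_t,R)^k$. We bound $u^+$ in two ways.

\emph{First bound.} Let $\pi$ be the density proportional to $\tau+L_{\xi,R}\,g_R$. It is at most $1+e^{2D+D/10}/\tau$, so $\pi\in\mathcal D$. Since $\av{\chi_y}=0$,
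\begin{equation}\label{eq:light}
u^+(\xi,x,R)\le u(\xi,R)\big(1+\eps b\hat\pi(y)\big).
\end{equation}

\emph{Second bound.} Suppose $xR$ is regular. Then the set $S=\{F_{xR}>e^{D/10}\}$ satisfies $\av{1_S}<e^{-8D}$. Otherwise the uniform density on $S$ would lie in $\mathcal D$, and averaging $\log F_{xR}$ against it would contradict \eqref{eq:regular}. Off $S$ we have $(1+\beta b\chi_y)g_R\le e^\gamma g_{xR}$, and on $S$ the left side is at most $2e^{D/10}$. Thus
\[
\av{L_{\xi,xR}(1+\beta b\chi_y)g_R}\le e^\gamma\av{L_{\xi,xR}\,g_{xR}}+2e^{-5.9D}.
\]
This also holds if $xR$ is not regular, since then $L_{\xi,xR}=0$. The last term is at most $\gamma\tau$, because $\gamma\ge1/k\ge e^{-D}$. Now write $1+\eps b\chi_y=(1-\eta)+\eta(1+\beta b\chi_y)$ to obtain
\[
u^+(\xi,x,R)\le(1-\eta)u(\xi,R)+\eta e^{2\gamma}u(\xi,xR).
\]
Since $e^{2\gamma}-1\le7\gamma$, it follows with $G=e^{7\eta\gamma k}=(4M)^{7\eta}$ that
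\begin{equation}\label{eq:heavy}
u^+(\xi,x,R)^k\le G\big(u(\xi,R)^k+u(\xi,xR)^k\big).
\end{equation}

\emph{Growth of the potential.} Call $y$ \emph{heavy} for $(\xi,R)$ if $k\eps|\hat\pi(y)|>1$. At most a fraction $k^2\eps^2w$ of the locations are heavy. Use \eqref{eq:heavy} for these, and use \eqref{eq:light} and \eqref{eq:cosh} for the others. Averaging over uniform $x$ gives
\[
\E_x\,u^+(\xi,x,R)^k\le\big(1+2Gk^2\eps^2w\big)u(\xi,R)^k+G\,\E_x\big[1_{y\text{ heavy}}\,u(\xi,xR)^k\big].
\]
The last term vanishes if $k\eps\le1$. Otherwise its sum over $R$ is at most $\frac G{2M}\sum_Ru(\xi,R)^k$, and $1/M\le k^2\eps^2w$. So $V_t\le(1+3Gk^2\eps^2w)V_{t-1}$, and \eqref{eq:c1} yields $V_{t^*}\le e^{kD/10}V_0$.

If $\kappa\ge e^{-D/5}$, then $\tau+e^{D/5}\av g\le2e^{-4D/5}\kappa$. By \eqref{eq:ends},
\[
Q(\xi^*)\le2^{k+1}e^{-7kD/10}\le e^{-kD/2}.
\]
There are at most $N2^s$ states $\xi^*$, and $\kappa\le2e^{2D}$. These states therefore contribute at most $2N2^se^{2D-kD/2}\le2Ne^{-2D}$ to the probability of (S3). The states with $\kappa<e^{-D/5}$ contribute at most $Ne^{-D/5}$. Adding the probabilities of all the rules in \eqref{eq:success} completes the proof.
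\end{proof}

\begin{theorem}[Tradeoff]\label{thm:tradeoff}
Fix $p\ge3$. Let $s\ge n$ and $B\le s$, and suppose that $J:=n\rho^2+\ell^3(1+s\eps^2)$ is at most $cn$. Every online method that succeeds with probability at least $1/3$ uses
\[
N\ge\frac{c\,n^p}{\eps^2\ell^2\,s\,J^{p-2}}\quad\text{samples.}
\]
\end{theorem}
\begin{proof}
Suppose that $N$ is smaller, so that $\log(3N)=O(\ell)$. Take
\[
D=C_1J,\quad\eta=\frac1{\log(4M)},\quad k=\frac{2s}D+8\log(4M),\quad A=4e^2Nw+65D\log(3N).
\]
For $C_1$ large and then $c$ small, we have \eqref{eq:D}, $D\le np/12$, $\eps\le\eta$, and $k\le C\ell s/D\le e^D$. The first inequality in \eqref{eq:c2} holds by the choice of $A$. The remaining conditions in \eqref{eq:c1} and \eqref{eq:c2} follow from
\[
Cs\eps^2\ell^3\le D\qquad\text{and}\qquad CN\eps^2\ell^2sw\le D^2 .
\]
The first holds for large $C_1$. The second holds for small $c$, because \cref{lem:level} with $q=D$ gives $w\le e^{16}(D/n)^p$. By \cref{prop:main}, the success probability is $o(1)$.
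\end{proof}

\begin{theorem}[High order]\label{thm:high}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $p\ge C$, $e^{-cp}\le\eps\le c/\ell$, $\rho=0$, and $B=1$. An online method with
\[
N\le e^{cp}\qquad\text{and}\qquad s\le\frac{c\,np^2}{\eps^2\ell}
\]
succeeds with probability at most $e^{-cp}$.
\end{theorem}
\begin{proof}
Take $D=A=np/1000$, $\eta=1/(100\ell)$, and $k=\eta^2p\ell/(5200\eps^2)$. \Cref{lem:level} with $q=2+16D/p$ gives
\[
w^{1/p}\le(1/n+0.016)\,e^{\min\{1,\,0.008n\}}\le e^{-1/2},
\]
as one checks separately for $n\le10$ and $n\ge10$. Also $(4M)^{7\eta}\le e^{0.07p+0.14}$. For small $c$ and large $C$, conditions \eqref{eq:c1} and \eqref{eq:c2} follow whenever $s\le kD/4$. Now apply \cref{prop:main}.
\end{proof}

By \eqref{eq:batch}, this memory bound is sharp up to a factor $O(\ell^2)$, and up to a constant for bounded $n$.

\begin{remark}[Parity with noise]
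For $n=2$ we have $\chi_y=\chi_{(1,\dots,1)}\prod_{i:y_i=2}\theta_i(1)\theta_i(2)$. On the event $\chi_{(1,\dots,1)}=1$, which has probability $1/2$, the samples are noisy parities of a uniform $p$-bit secret. Learning this secret thus requires $\Omega(p^2/\eps^2)$ bits or $2^{\Omega(p)}$ samples, as conjectured in \cite{GKLR}. For $\eps>c$ this is Raz's theorem \cite{Raz16}. For $\eps<e^{-cp}$, exponentially many samples are needed with any amount of memory.
\end{remark}

\subsection{Matching the Batch Method}
At the sample size \eqref{eq:batch}, \cref{thm:tradeoff} gives only about $n\eps^{-2(p-2)/(p-1)}$ bits. To obtain $n/\eps^2$ for every $p\ge3$, we show that the posterior stays spread out. For $h\in\R^{np}$, write $e^h$ for the function $\theta\mapsto e^{h\cdot\theta}$, so that $\av{e^h}\le e^{\|h\|^2/2}$.

\begin{lemma}\label{lem:spread}
Let $q\ge\sqrt n$, and let $\pi$ be a density with $\av{\pi e^h}\le e^{12\|h\|^2+q}$ for all $h$. Then $W(\pi)\le C(q/n)^{5/2}$.
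\end{lemma}
\begin{proof}
Draw $\theta,\theta'$ independently from $\pi$, and let $r_i=\theta_i\cdot\theta_i'/n$. Then $W(\pi)=\E\prod_ir_i\le\max_i\E|r_i|^3$. Conditioning on $\theta'$ and taking $h=\pm\sqrt{q/n}\,\theta_i'$ gives $P(|r_i|\ge14\sqrt{q/n})\le2e^{-q}$.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\E\,\theta_i\theta_i^T$, and let $\Pi$ project onto the first $d$ eigenvectors. Average the hypothesis over $h=\Pi z/\sqrt{48}$, with $z$ standard Gaussian, to get $\E\exp(\|\Pi\theta_i\|^2/96)\le2^{d/2}e^q$. By Jensen's inequality, $d\kappa_d\le\E\|\Pi\theta_i\|^2\le96(q+d)$. Hence
\[
\E r_i^2=n^{-2}\sum_d\kappa_d^2\le C(q/n)^2,
\]
and $\E|r_i|^3\le14\sqrt{q/n}\,\E r_i^2+2e^{-q}\le C(q/n)^{5/2}$.
\end{proof}

The next lemma bounds what $s$ bits can retain from one batch. We write $\mathrm I$ for mutual information and $\mathrm H$ for entropy.

\begin{lemma}\label{lem:block}
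Let $\theta$ have any prior, and let $X=(x_1,\dots,x_B)$ be a batch with $B\eps^2\le s$. Let $Z$ be an $s$-bit function of $X$, with laws $P^Z_\theta$ and $Q^Z$. Let $\bar W$ be the expected value of $W$ at the posterior density after $B-1$ samples. Then
\[
\E\,\KL(P^Z_\theta\|Q^Z)\le6\eps\sqrt{sB(\bar W+\eps^2)}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal G_t=(Z,x_1,\dots,x_{t-1},y_t)$, $\mu_t=\E[\chi_{y_t}\mid\mathcal G_t]$, and $\beta_t=\E[b_t\mid\mathcal G_t]$. The chain rule for relative entropy gives
\[
\E\,\KL(P^Z_\theta\|Q^Z)\le\sum_t\E\log(1+\eps b_t\chi_{y_t})-\mathrm I(\theta;X\mid Z).
\]
Moreover $\mathrm I(\theta;X\mid Z)\ge\sum_t\mathrm I(\theta;b_t\mid\mathcal G_t)$. Multiplying the law of $\theta$ given $\mathcal G_t$ by $(1+\eps b_t\chi_{y_t})/(1+\eps b_t\mu_t)$ produces a probability law. By Gibbs' inequality,
\[
\mathrm I(\theta;b_t\mid\mathcal G_t)\ge\E\log\frac{1+\eps b_t\chi_{y_t}}{1+\eps b_t\mu_t}.
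\]
Therefore
\[
\E\,\KL(P^Z_\theta\|Q^Z)\le\sum_t\E\log(1+\eps b_t\mu_t)\le\eps\sum_t\E[\beta_t\mu_t].
\]

We bound the two factors. By Pinsker's inequality and the chain rule,
\[
\sum_t\E\beta_t^2\le2\sum_t\big(\log2-\mathrm H(b_t\mid\mathcal G_t)\big)\le2\big(\mathrm H(Z)+B\eps^2\big)\le4s .
\]
Let $m_t$ be the conditional mean of $\chi_{y_t}$ given all of $X$ except $b_t$. By exchangeability, $\E m_t^2=\bar W$. Bayes' rule gives $\E[\chi_{y_t}\mid X]=(m_t+\eps b_t)/(1+\eps b_tm_t)$. Since $\mathcal G_t$ is a function of $X$, Jensen's inequality yields $\E\mu_t^2\le8(\bar W+\eps^2)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}[Memory of sample-optimal methods]\label{thm:batch}
Fix $p\ge3$. Let $\eps\ge n^{-1/2}$, $\rho=0$, $B\le s$, and $K\ge1$. Every online method that uses at most $Kn/\eps^2$ samples and succeeds with probability at least $1/3$ has
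\[
s\ge c\,K^{-8}\,n/\eps^2 .
\]
\end{theorem}
\begin{proof}
Suppose that $s<cK^{-8}n/\eps^2$. The method has at most $2^s$ outputs, so \cref{lem:small} forces $s\ge n/2$. After doubling $s$ and $c$, we may assume that $s\ge n$. Thus $\eps^2\le cK^{-8}$, and in particular $K\le n$.

Put $\delta=c_1K^{-2}$, $D=\delta n$, and $q_0=16pn\eps$. We choose $c_1$ small and then $c$ small, so that $\sqrt n\le q_0\le D\le np/12$. Merge the batches into equal blocks, padding the last with ignored samples. We now write $B$ for the block length, and arrange that $D/4\le B\eps^2\le D/2$. There are at most $5K/\delta$ blocks, and $N\eps^2\le2Kn$. Let $Z_j$ be the memory after block $j$. We enlarge the state so that it records all the previous $Z_j$.

\emph{Step 1: the posterior stays spread out.} For $q\in\{q_0,2q_0,4q_0,\dots\}$ with $q\le2D$, let $\mathcal N_q$ consist of the points $h$ of the lattice $\sqrt{q/(np)}\,\mathbb Z^{np}$ with $\|h\|^2\le4q$. Then $|\mathcal N_q|\le e^{4np}(\sum_{j\in\mathbb Z}e^{-j^2})^{np}\le e^{5np}$. Add the following rule, applied last at each time.
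\begin{itemize}
\item[(S4)] Stop if $\av{L_{\xi_t}e^h}>e^{3q}$ for some $q$ and some $h\in\mathcal N_q$, where $L_{\xi_t}$ is computed just before this test.
\end{itemize}
After this test,
\begin{equation}\label{eq:subg}
\av{L_\xi e^h}\le e^{6\|h\|^2+6q_0}\qquad\text{for all }h\in\R^{np}.
\end{equation}
For $\|h\|^2>D$ this follows from $L_\xi\le e^{2D}$. Otherwise, take the least $q\ge\max\{\|h\|^2,q_0\}$ in our list. The corners of the lattice cell containing $h$ lie in $\mathcal N_q$, and $\av{L_\xi e^h}$ is convex in $h$.

To bound the probability of (S4), fix $q$ and $h\in\mathcal N_q$. Let $u(\xi)=1+\av{L_\xi e^h}$ and $k=16pn/q\le1/\eps$. By \eqref{eq:subg}, the density $\pi=(1+L_\xi e^h)/u(\xi)$ satisfies the hypothesis of \cref{lem:spread} with $55q$ in place of $q$. Also
\[
1+\av{L_\xi(1+\eps b\chi_y)e^h}=u(\xi)\big(1+\eps b\hat\pi(y)\big).
\]
By \eqref{eq:rec}, Jensen's inequality, and \eqref{eq:cosh}, each sample multiplies $\E_Qu(\xi_t)^k$ by at most $1+Ck^2\eps^2(q/n)^{5/2}$. The total growth is at most $\exp(CKkq\sqrt{q/n})\le e^{kq/4}$, for small $c_1$. Initially $u\le2e^{2q}$. By Markov's inequality, the states at which $h$ triggers (S4) at a given time have $Q$-probability at most $e^{-kq/2}=e^{-8np}$. Sum over $h$, $q$, and $t$, and use $L_\xi\le e^{2D}$. Rule (S4) applies with probability at most $e^{-n}$.

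\emph{Step 2: each block adds little information.} Let $\mathcal S_j$ be the event of survival up to the start of block $j$. Condition on $\mathcal S_j$ and $Z_1,\dots,Z_{j-1}$, and let $\bar W_j$ be the quantity in \cref{lem:block} for this block. At the state $\xi$ reached after $B-1$ samples of the block, the posterior is proportional to a function $L'_\xi\ge L_\xi$, defined like $L_\xi$ but ignoring stops inside the block. Hence
\[
\E[1_{\mathcal S_j}\bar W_j]=\E_Q\frac{W(L'_\xi)}{\av{L'_\xi}},\qquad\E_Q\av{L'_\xi-L_\xi}\le Ne^{-D/2}+e^{-n}.
\]
On nonnegative functions, $f\mapsto W(f)/\av f$ is subadditive and at most $\av f$. If $\av{L_\xi}\ge e^{-q_0}$, then by \eqref{eq:subg}, \cref{lem:spread} applies to $L_\xi/\av{L_\xi}$ with $q=7q_0$. It follows that
\[
\E[1_{\mathcal S_j}\bar W_j]\le C\eps^{5/2}+e^{-q_0}+Ne^{-D/2}+e^{-n}\le C\eps^2 .
\]
Let $\Gamma_j=\log\big(P_\theta(Z_j\mid Z_{j-1})/Q(Z_j\mid Z_{j-1})\big)$. The negative part of a log-likelihood ratio has mean at most $1$. So \cref{lem:block} and concavity give
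\[
\E[1_{\mathcal S_j}(\Gamma_j)_+]\le C\eps\sqrt{sD}+1\le C\eps\sqrt{sD}.
\]
At the end of block $j$ we have $L^-_\xi(\theta)\le\exp(\Gamma_1+\dots+\Gamma_j)$. If (S3) applies, then $\sum_j1_{\mathcal S_j}(\Gamma_j)_+>D$. By Markov's inequality, this has probability at most
\[
\frac{5K}{\delta}\cdot\frac{C\eps\sqrt{sD}}{D}\le CK\delta^{-3/2}\sqrt{s\eps^2/n}\le\frac14
\]
for small $c$. By \eqref{eq:success}, the success probability is at most $1/4+o(1)$, a contradiction.
\end{proof}

\section{Convergence Analysis of SALS}\label{sec:sals}
We now show that \eqref{eq:sals} finds the true factors. We use a constant stepsize over a fixed horizon, in place of the decreasing stepsizes of \cite{Cao}. As in \cite{BenArous}, the iterates are compared with their drift. Here we must also control the scale of the factors and the bias caused by using one sample for all $p$ updates.

\begin{theorem}\label{thm:sals}
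Fix $p\ge3$. Start SALS at $a\in\Theta$, and suppose that the overlaps $m_i^0=a_i\cdot\theta_i/n$ satisfy $\prod_im_i^0>0$ and $|m_i^0|\ge\rho_0\ge(n\ell)^{-1/2}$. Let
\[
\alpha=\frac{\eps^2\rho_0^{2p-4}}{n\ell^4},\qquad N=\lceil C_1\ell/\alpha\rceil,\qquad0\le\lambda\le n^{-C_2},
\]
with $C_1$ and then $C_2$ sufficiently large. With probability $1-O(1/n)$, the output after $N$ samples has relative error $O(\ell^{-1/2})$. The same holds when the entries are rounded to $O(\ell)$ bits.
\end{theorem}
\begin{proof}
First let $\lambda=0$. By changing signs, we may assume that every $\theta_i$ is the all-ones vector $\mathbf 1$ and every $m_i^0>0$. Then $b$ has mean $\eps$ and is independent of $y$. After $t$ samples put $u_i=(1-\alpha)^{-t}a_i$. Let $m_i$ be the mean of the entries of $u_i$, let $|u_i|^2=\|u_i\|^2/n$, and let $\gamma_t=\alpha(1-\alpha)^{-pt}$. The next sample adds
\begin{equation}\label{eq:di}
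d_i=\frac{\gamma_t}{(1-\alpha)^i}\,\frac{nb}{\eps}\prod_{j\ne i}\frac{u_j(y_j)}{|u_j|^2}
\end{equation}
to the entry $u_i(y_i)$, where updated vectors are used for $j<i$.

Write $\Delta$ for the change in one step. Define the accumulated drift $\sigma_i$, starting from $0$, by $\Delta\sigma_i=\gamma_t(1-\alpha)^{-i}\prod_{j\ne i}m_j/|u_j|^2$, using the values at the start of the step. Set
\[
\nu_i=1+\sigma_i,\qquad z_i=m_i^0+\sigma_i,\qquad c_i=z_i/\nu_i,\qquad g=\gamma_t\Big/\prod_j\nu_j .
\]
We work up to the first failure of the inequalities
\begin{equation}\label{eq:track}
\|u_i-u_i^0-\sigma_i\mathbf 1\|_\infty\le\zeta\nu_i,\qquad|m_i-z_i|\le\zeta z_i,
\end{equation}
with $\zeta=1/10$. Until then $\sigma_i$ increases, $c_i\in[\rho_0,1]$, $|u_i|\asymp\nu_i$, $\|u_i\|_\infty\le2\nu_i$, and
\begin{equation}\label{eq:drift}
\Delta\sigma_i\asymp g\,\nu_i\prod_{j\ne i}c_j .
\end{equation}

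\emph{The effective stepsize.} We claim that
\begin{equation}\label{eq:g}
c\alpha\le g\le C\alpha\rho_0^{2-p}.
\end{equation}
While the upper bound holds, $\Delta\sigma_i/z_i=O(g/\rho_0)=o(1)$. Let $\Phi=\sum_i(\log\nu_i-\rho_0/z_i)$, and let $i$ minimize $c_i$. If $\nu_i\le2$, then by \eqref{eq:drift} the term $-\rho_0/z_i$ increases by at least $cg\rho_0c_i^{p-3}\ge cg\rho_0^{p-2}$. If $\nu_i>2$, then all $c_j\ge1/2$, and $\log\nu_i$ increases by at least $cg$. Hence $\tilde g=\gamma_te^{-\Phi}$, which lies in $[g,e^pg]$, satisfies
\[
\Delta\log\tilde g\le2p\alpha-c\tilde g\rho_0^{p-2}.
\]
This proves the upper bound by induction. The lower bound follows from $\Delta\log g\ge p\alpha-Cg$.

\emph{Bias and noise.} Let $\delta=C\alpha\rho_0^{2-p}n/\eps\ge ng/\eps$. Then
\[
\delta=O(\rho_0\ell^{-4}),\qquad N\delta^2/n=O(\ell^{-3}).
\]
By induction on $i$, we have $d_i=O(\delta\nu_i)$, and the update changes $|u_i|^2$ by a factor $1+O(\delta/n)$. Let $d_i^0$ be \eqref{eq:di} evaluated at the old vectors. Up to an error $O(\delta^2(\delta+1/n)\nu_i)$, the difference $d_i-d_i^0$ is the sum over $j<i$ of the terms obtained by replacing $u_j(y_j)$ with $d_j^0$ in the formula for $d_i^0$. Each such term is $u_i(y_i)$ times a factor of size $O(\delta^2)$ that does not depend on $y_i$. Given the past, therefore,
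\[
\E[\Delta u_i]=\Delta\sigma_i\,\mathbf 1+\kappa u_i+r,\qquad\kappa=O(\delta^2/n),\qquad\|r\|_\infty=O(\delta^2\rho_0\nu_i/n),
\]
where $\kappa$ is a scalar. Since $\rho_0\nu_i\le z_i$, the terms $\kappa u_i+r$ contribute $O(\ell^{-3})$ in total to $\zeta$ in both parts of \eqref{eq:track}.

The martingale increments of one entry of $u_i$, divided by $\nu_i$, are $O(\delta)$ and have conditional variance $O(\delta^2/n)$. Those of $m_i$, divided by $z_i$, are $O(\delta/(n\rho_0))$, and $N\delta^2/(n\rho_0)^2=O(\ell^{-2})$. Freedman's inequality \cite{Freedman} states that a martingale with increments at most $b_0$ and total conditional variance at most $v$ stays $O(\sqrt{v\ell}+b_0\ell)$ with probability $1-O(n^{-2})$. So all these normalized partial sums are $O(\ell^{-1/2})$ with probability $1-O(1/n)$. Since $\nu_i$ and $z_i$ are nondecreasing, summation by parts removes the normalization at the cost of a factor $2$. On this event \eqref{eq:track} holds with $\zeta=O(\ell^{-1/2})$, and it never fails.

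\emph{Convergence.} By \eqref{eq:g}, $\prod_j\nu_j\ge c\rho_0^{p-2}e^{p\alpha t}$. By \eqref{eq:drift}, the quantities $z_i\Delta\sigma_i/\nu_i^2\asymp g\prod_jc_j$ are comparable for all $i$. Their sums over time are comparable to
\[
\int_0^{\sigma_i}\frac{m_i^0+x}{(1+x)^2}\,dx\in[\log\nu_i-1,\ \log\nu_i].
\]
Thus $\log\nu_i\ge c\max_j\log\nu_j-C$. For large $C_1$, all $\nu_i\ge n$ from time $N/2$ on. Then $u_i=\nu_i(\mathbf 1+O(\ell^{-1/2}))$ entrywise, and so
\[
\Delta\log g=p\alpha(1+O(\alpha))-pg\big(1+O(\ell^{-1/2})\big).
\]
Outside a band of width $O(\ell^{-1/2})$ about zero, $\log(g/\alpha)$ moves toward zero by at least $c\alpha\min\{1,|\log(g/\alpha)|\}$ per step, and it does not overshoot the band. It starts at $O(\ell)$ by \eqref{eq:g}, so it lies in the band at time $N$. Every entry of the output equals $(\alpha/g)(1+O(\ell^{-1/2}))$, which proves the claim.

Finally, all $\|a_i\|$ stay between $n^{-C}$ and $n^C$. The effects of $\lambda\le n^{-C_2}$ and of rounding to a sufficiently small inverse power of $n$ can therefore be absorbed in $r$.
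\end{proof}

\begin{corollary}[Optimality of SALS]\label{cor:optimal}
Fix $p\ge3$, let $\rho_*=\max\{\rho,n^{-1/2}\}$, and suppose that $\eps\le\rho_*\le n^{-\Omega(1)}$. Among all online methods with $B\le s=\tilde O(n)$, the least sample size that gives success probability $1/3$ is
\[
\tilde\Theta\big(n\,\eps^{-2}\rho_*^{-(2p-4)}\big).
\]
Single-sample SALS attains it.
\end{corollary}
\begin{proof}
The lower bound is \cref{thm:tradeoff}, with $J=\tilde O(n\rho_*^2)$. For the upper bound, the overlaps $m_i^0$ are independent, and each is at least as likely to be positive as negative. By the central limit theorem, $|m_i^0|\ge\rho_*\ell^{-1/2}$ with probability $1-o(1)$. The hypotheses of \cref{thm:sals} thus hold with $\rho_0=\rho_*\ell^{-1/2}$, with probability at least $1/2-o(1)$.
\end{proof}

\subsubsection*{Sample Complexity from a Random Start}
Let $\rho=0$, $n^{-1/2}\le\eps\le n^{-\Omega(1)}$, and $s=\tilde O(n)$. Up to logarithms, \cref{thm:tradeoff} requires $N\ge n\eps^{-2(p-1)}$, whereas the batch method needs only $n\eps^{-2}$. In the setting of \cref{rem:count}, nearly linear memory therefore slows the $\ell_1$ convergence rate from $(n/N)^{1/2}$ to $(n/N)^{1/(2p-2)}$ at best, for $n^{1+\Omega(1)}\le N\le n^{p-\Omega(1)}$.

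This lower bound is within a factor $\tilde O(\eps^{-2})$ of the truth. Let $d=\lceil n\eps^2\rceil$, and apply the batch method to the first $Cd/\eps^2$ samples that fall in $[d]^p$. With probability at least $0.9$, and after changing signs in pairs, each estimated factor $\theta_i'$ has overlap at least $1/2$ with $\theta_i$ on $[d]$. Next, for each $i$ and $j\in[n]$, sum $b\prod_{i'\ne i}\theta'_{i'}(y_{i'})$ over the later samples with $y_i=j$ and all other indices in $[d]$. By Hoeffding's inequality, $C\ell/\eps^2$ terms give the sign $\theta_i(j)$ with probability $1-n^{-2}$. This method uses $O(n\ell)$ bits and $\tilde O(n\eps^{-2p})$ samples.

\section{Conclusion}\label{sec:conclusion}
For sparse random tensors of order at least three, discarding the samples has an unavoidable statistical cost, already at rank one. A method that matches the batch sample size needs essentially the memory of the stored sample. Among methods that store only about as much as the factors, SALS is optimal whenever the bias of a sample does not exceed the initial correlation.

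We have not determined the optimal sample size outside that range. From a random start with nearly linear memory and $\eps\ge n^{-1/2}$, it lies between $n\eps^{-2(p-1)}$ and $n\eps^{-2p}$ up to logarithms. The exponent $8$ in \cref{thm:batch} is not optimized. Our lower bounds hold for any class of problems that contains \eqref{eq:model}, but the analysis of SALS is limited to this model. The dependence on the rank and the effect of several passes remain open.

\end{document}
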